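# The closed image condition in problems of optimal control with mixed equality constraints

Claude

*Autonomous unpublished manuscript*

The local extremum principle for problems with a constraint $g(x,u,t)=0$ is known under the assumption that the linearized constraints have a closed image. A necessary and sufficient condition for this assumption is obtained for bounded measurable coefficients. If the image is closed at all controls near a given one, the constraint is shown to be locally equivalent to a constraint of full rank. This holds on short time intervals for continuously differentiable data, and on the whole interval for real analytic data. In the analytic case it gives a local extremum principle whose nontriviality condition does not contain the multiplier of $g$.

## Introduction

Necessary conditions for problems with a mixed constraint $g(x,u,t)=0$ are usually proved for $g_u$ of full rank. Even the theory of nonregular mixed constraints keeps this assumption for the equalities (cf. the account in [6]). Other constraint qualifications are given in [1], [4], [12] and [14].

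In [11] Ledzewicz-Kowalewska assumes only that the operator $A$ of the linearized equality constraints has a closed image. A condition of the same kind is used in [3]. Closedness has also been studied for differential-algebraic operators, where it is related to the index under regularity assumptions [13]. A sufficient condition without such assumptions, for constant coefficients, is given in [17].

In this paper we ask *which constraints satisfy the closed image condition, and how far they can be from constraints of full rank*. In finite dimensions every image is closed, so the condition carries no information. For control problems the answer is as follows.

At a single process the image is closed exactly when the pseudoinverse of $g_u$ is bounded and the remaining linearized constraints on the state amount to finitely many conditions at intermediate times (Theorem 1). At a single process, however, the assumption is superfluous. Unless $g_u$ has uniformly full rank, the Euler equation has a nonzero solution unrelated to optimality (Theorem 2).

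If the image is closed at all neighbouring controls, with no uniformity assumed, then $g=0$ reduces to a constraint of full rank on a short interval to the right of each instant (Theorem 3). For real analytic dynamics and $g$ the reduction is valid on the whole interval, and the control may be merely measurable (Theorem 4). For such data, closedness on an open set of controls is necessary and sufficient for the Lagrange rule in normal form to hold there for all differentiable functionals (Theorem 5). In this sense it is the weakest qualification of the equality constraint that survives small changes of the control and of the right-hand side. The resulting local extremum principle is Theorem 6. An example shows that analyticity cannot be replaced by infinite differentiability.

## 1. Basic definitions

DEFINITION 1. By $\bar W_{11}^n$ we denote the space of absolutely continuous $x:[0,1]\to R^n$ with $x(0)=0$, normed by $\|\dot x\|_1$. The symbol $L_p^r(J)$ has the usual meaning, and $J=[0,1]$ is omitted. Elements of $(L_\infty^r)^*$, that is, finitely additive measures, are written as functionals. The indicator of a set $E$ is $\chi_E$. Relations between measurable functions hold almost everywhere.

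DEFINITION 2. For a matrix $D$ let $D^*$ be its transpose, $|D|$ its operator norm and $D^+$ its Moore–Penrose pseudoinverse. Let $\Delta_j(D)$ be the sum of the squares of its minors of order $j$, with $\Delta_0=1$.

The inequality $|D^+|\le N$ means that $D$ has no singular value in $(0,1/N)$. Such matrices form a closed set. On it $D^+=\phi(D^*D)D^*$, where $\phi(s)=1/\max(s,N^{-2})$, so $D\mapsto D^+$ is continuous on this set.

The numbers $\Delta_j(D)$ are the elementary symmetric functions of the eigenvalues of $D^*D$. Hence for $D$ of rank $\rho$ we have (cf. [5])

$$\Delta_\rho(D)\,D^+=R_\rho(D):=\sum_{j=1}^{\rho}\Delta_{\rho-j}(D)\,(-D^*D)^{j-1}D^*. \tag{1}$$

DEFINITION 3. An interval $J$ is *null* for a kernel $\kappa(t,s)$ if $\kappa(t,s)=0$ for almost all $(t,s)\in J\times J$ with $s<t$.

LEMMA 1. *Let $\kappa(t,s)=a(t)b(s)$ with bounded measurable matrices $a,b$, and let $1\le p\le\infty$. The operator $(Kv)(t)=\int_0^t\kappa(t,s)v(s)\,ds$ is compact in $L_p$. Its image is closed if and only if $[0,1]$ can be divided into finitely many null intervals.*

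This is close to the description of triangular operators of finite rank in [8]. We give a direct proof.

Proof. Replacing the upper limit $t$ by $\lfloor mt\rfloor/m$ gives an operator of finite rank at distance $O(1/m)$ from $K$. So $K$ is compact, and its image is closed exactly when it has finite dimension.

If the intervals $[t_j,t_{j+1}]$ of a finite division are null, then $Kv$ is determined by the vectors $\int_0^{t_j}bv\,ds$. Thus $K$ has finite rank.

Conversely, let $K$ have rank $q<\infty$. On an interval which is not null there is a bounded $v$, supported in it, with $Kv\ne0$ on it. To the left of the interval $Kv=0$. Functions $Kv$ obtained in this way from non-overlapping intervals are linearly independent. So there are at most $q$ non-overlapping intervals which are not null.

Each $\tau<1$ is therefore the left end of a null interval. Otherwise every $[\tau,\tau+\delta]$ would contain an interval $[\tau+\delta',\tau+\delta]$, $\delta'>0$, which is not null, and we could choose infinitely many disjoint ones. Put $t_0=0$ and, while $t_j<1$, let $t_{j+1}>t_j$ be the largest $t\le 1$ for which $[t_j,t]$ is null. No interval $[t_j,t_{j+2}]$ is null, so the construction reaches $1$ in finitely many steps. ∎

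We shall use three classical facts about Banach spaces (cf. [7], Ch. VI, and [9], Ch. 0).

- A bounded operator has a closed image if and only if its adjoint has.
- In that case the image of the adjoint is the annihilator of the kernel.
- If a $C^1$ mapping $F$ has a surjective derivative at $w$ and $F'(w)\bar w=0$, then $F$ is constant along some curve $w+s\bar w+o(s)$ (the Lusternik theorem).

## 2. Statement of the problem and assumptions

We study the problem

$$I(x,u)=\int_0^1f^0(x,u,t)\,dt\to\min, \tag{2}$$

$$\dot x=f(x,u,t),\qquad e(x(1))=0, \tag{3}$$

$$g(x,u,t)=0, \tag{4}$$

$$h_i(x,u,t)\le0\quad(i=1,\dots,l),\qquad u\in U, \tag{5}$$

where $x\in\bar W_{11}^n$, $u\in L_\infty^r$ and $U=\{u\in L_\infty^r:u(t)\in M\}$. The function $g$ takes values in $R^k$, and no relation between $k$ and $r$ is assumed. The set $M$ is closed and convex with non-empty interior. The mapping $e:R^n\to R^d$ is of class $C^1$. In [11] one has $e(x)=x-x_1$, while $d=0$ means a free end.

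The functions $f^0,f,g,h_i$ are measurable in $t$ and differentiable in $(x,u)$. Together with these derivatives they are bounded on bounded sets and uniformly continuous there in $(x,u)$, uniformly in $t$. We say that the data are *analytic* if $f$ and $g$ are real analytic on $R^n\times R^r\times R$. Nothing more is then required of $f^0,h_i,e$. Optimality means local optimality with respect to the norm $\|u\|_\infty$.

Let $\mathcal D$ be the open set of all $u\in L_\infty^r$ for which the solution $x^u$ of $\dot x=f$, $x(0)=0$, exists on $[0,1]$. These controls need not satisfy the other constraints. Evaluation along $(x^u,u)$ is marked by $[u]$, as in $g_u[u]$. The mark is dropped when the control is fixed.

The mapping $G(u)=g(x^u,u,\cdot)$ from $\mathcal D$ to $L_\infty^k$ is of class $C^1$, and

$$G'(u)\bar u=g_x\bar x+g_u\bar u,\qquad \dot{\bar x}=f_x\bar x+f_u\bar u,\quad \bar x(0)=0. \tag{6}$$

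The operator of [11] is $A[u]:\bar W_{11}^n\times L_\infty^r\to\bar W_{11}^n\times L_\infty^k\times R^d$,

$$A(\bar x,\bar u)=\Big(\bar x-\int_0^{\,\cdot}(f_x\bar x+f_u\bar u)\,ds,\ \ g_x\bar x+g_u\bar u,\ \ e'\bar x(1)\Big). \tag{7}$$

We put

$$\mathcal C=\{u\in\mathcal D:\ \text{the image of }A[u]\text{ is closed}\}.$$

Introduce the orthogonal projections

$$\Pi=g_ug_u^+,\qquad Q=\mathrm{Id}-\Pi,\qquad P=\mathrm{Id}-g_u^+g_u.$$

On an interval where $g_u^+$ is bounded, let $\Phi(t,s)$ be the transition matrix of $\dot\xi=(f_x-f_ug_u^+g_x)\xi$, and define

$$\kappa(t,s)=Q(t)\,g_x(t)\,\Phi(t,s)\,f_u(s)\,P(s). \tag{8}$$

This kernel describes how the controls left free by the constraint act on the part of it that restricts only the state. From now on null intervals refer to (8).

## 3. The closed image condition at one process

The following substitution is the first step of the usual inversion procedure for linear systems [16].

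LEMMA 2. *Let $g_u^+$ be bounded on $J=[\tau,\tau']$. For $\bar u\in L_p^r(J)$, extended by zero, let $y$ be the restriction of $G'(u)\bar u$ to $J$. Then $\bar u\mapsto(y',v)=(\Pi y,P\bar u)$ is an isomorphism onto $\Pi L_p^k(J)\times PL_p^r(J)$, and*

$$Qy(t)=\int_\tau^t\kappa(t,s)v(s)\,ds+Q(t)g_x(t)\int_\tau^t\Phi(t,s)f_u(s)g_u^+(s)y'(s)\,ds. \tag{9}$$

Proof. For given $(y',v)$ the equations $\Pi y=y'$, $P\bar u=v$ are equivalent to $\bar u=v+g_u^+(y'-g_x\bar x)$. Substitution in (6) gives the unique solution

$$\bar x(t)=\int_\tau^t\Phi(t,s)f_u\,(v+g_u^+y')\,ds.$$

Since $Qy=Qg_x\bar x$, we obtain (9). ∎

THEOREM 1. *A control $u\in\mathcal D$ belongs to $\mathcal C$ if and only if*

1° *$g_u^+$ is essentially bounded, and*

2° *$[0,1]$ can be divided into finitely many null intervals.*

*For every $p\in[1,\infty]$ the same conditions are necessary and sufficient for the operator (6) to have a closed image as an operator from $L_p^r$ to $L_p^k$.*

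Proof. The last component of (7) has finite rank and does not affect closedness. Take the first component $z$ as a new variable in place of $\bar x$. The first two components become $(z,G'(u)\bar u+Tz)$ with a bounded operator $T$. So $u\in\mathcal C$ exactly when $G'=G'(u)$ has a closed image in $L_\infty^k$, and it suffices to prove the last assertion.

If 1° holds, then in the variables of Lemma 2 the operator $G'$ has the form $(y',v)\mapsto(y',Kv+Ly')$. Here $L$ is bounded and $K$ has the kernel (8). This image is closed exactly when that of $K$ is closed. By Lemma 1 this is condition 2°.

It remains to show that closedness implies 1°. If the image is closed, there is a constant $C$ such that each $y$ in it has a preimage of norm at most $C\|y\|$. Write $G'=g_u+S$, where $S$ is compact by Lemma 1.

Suppose 1° fails. Then there are $\varepsilon<1/(4C)$, a set $E$ of positive measure and a measurable unit vector $v(t)$ with

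$$g_u^*g_uv=\sigma^2v,\qquad \varepsilon/2<\sigma(t)\le\varepsilon\quad\text{on }E.$$

On $E$ we have $|g_u\xi|\ge(\varepsilon/2)|v\cdot\xi|$ for all $\xi\in R^r$.

Choose functions $u_j$ of norm one which are scalar multiples of $v$ and have disjoint supports in $E$. Pass to a subsequence for which $Su_j$ converges, and then to normalized differences of disjoint pairs. In this way we may assume $Su_j\to0$.

For large $j$ we have $\|G'u_j\|\le2\varepsilon$. Hence there is $u_j'$ with $\|u_j'\|\le2C\varepsilon$ and $z_j=u_j-u_j'\in\ker G'$. The sequence $g_uz_j=-Sz_j$ has a convergent subsequence. But for $i\ne j$

$$\|g_u(z_i-z_j)\|\ge\tfrac\varepsilon2\,\|\chi_E\,v\cdot(z_i-z_j)\|\ge\tfrac\varepsilon2(1-4C\varepsilon)>0,$$

a contradiction. ∎

REMARK 1. Under 1° and 2° the equation $G'(u)\bar u=0$ consists of its part $\Pi G'(u)\bar u=0$ and finitely many linear conditions on the values of $\bar x$ at the division points. Their number is not bounded in terms of $n$. For $f=b(t)u$ and $g=c(t)x$ it grows with the number of alternations of the supports of $b$ and $c$.

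For constant coefficients, 2° reads $Qg_x(f_x-f_ug_u^+g_x)^jf_uP=0$ for $0\le j<n$. The sufficient condition of [17] is the special case $f_uP=0$.

THEOREM 2. *Let $u\in\mathcal D$. If $g_ug_u^*\ge\alpha\,\mathrm{Id}$ for some $\alpha>0$, then $u\in\mathcal C$. Otherwise there is a nonzero $\omega\in(L_\infty^k)^*$ such that $\omega(g_x\bar x+g_u\bar u)=0$ for all continuous $\bar x$ and all $\bar u\in L_\infty^r$.*

Proof. In the first case $g_u^+$ is bounded and $Q=0$, so Theorem 1 applies.

In the second case choose a measurable unit vector $v(t)$ minimizing $|g_u^*v|$. There are sets $E_j$ of positive measure and of diameter less than $1/j$ on which $|g_u^*v|<1/j$. We may take each of measure at most a third of the preceding one. Removing from each set all the later ones makes them disjoint, still of positive measure.

After passing to a subsequence, the sets $E_j$ tend to a point $t_*$ and the mean values of $g_x^*v$ over them tend to a vector $q$. Let $m_j(y)$ be the mean value of $v\cdot y$ over $E_j$. Then $m_j(g_x\bar x+g_u\bar u)\to q\cdot\bar x(t_*)$.

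Define $\omega(y)$ as a fixed Banach limit of $m_{2j}(y)-m_{2j+1}(y)$. This functional vanishes on all $g_x\bar x+g_u\bar u$, and it equals $1$ on $v\chi_{E_2\cup E_4\cup\dots}$. ∎

Thus, whenever the image is not closed, the Euler equation (31) of [11] is solved by $\omega$ alone, with all other multipliers zero. The same happens when the image is closed but $g_u$ is not uniformly of full rank. A useful principle must therefore leave $\omega$ out of the nontriviality condition. Similar degenerate multipliers of an inequality constraint are constructed with Banach limits in [2].

## 4. The closed image condition near a process

DEFINITION 4. A control $u\in\mathcal D$ is *$N$-tame* on an interval $J$ if $|g_u^+[u]|\le N$ on $J$ and $J$ is null for $\kappa[u]$.

This property passes to subintervals and does not depend on the values of $u$ to the right of $J$. It holds on $J$ if it holds on all compact subintervals of the interior of $J$.

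DEFINITION 5. We say that $g$ *reduces to its regular part* at $u^0\in\mathcal D$ on $J=[\tau,\tau']$ if, for every $u$ which equals $u^0$ on $[0,\tau]$ and is sufficiently close to $u^0$ in $L_\infty^r$,

a) $\operatorname{rank}g_u[u]=\operatorname{rank}g_u[u^0]$ on $J$,

b) the equality $\Pi[u^0]\,(G(u)-G(u^0))=0$ on $J$ implies $G(u)=G(u^0)$ on $J$.

If $G(u^0)=0$, condition b) allows us to replace (4) by $\Pi[u^0](t)\,g(x,u,t)=0$. Regarded as an equation in the space $\Pi[u^0](t)R^k$, this constraint has full rank in $u$ along the process.

LEMMA 3. *Let $u_j\in\mathcal D$ be bounded in $L_\infty^r$ and converge in $L_1^r$ to $u\in\mathcal D$. If all $u_j$ are $N$-tame on $J$, then so is $u$.*

Proof. The trajectories converge uniformly, and we may assume $u_j\to u$ almost everywhere. By the observation after Definition 2, $|g_u^+[u]|\le N$ and $g_u^+[u_j]\to g_u^+[u]$ on $J$. All coefficients thus converge boundedly almost everywhere on $J$. Hence the transition matrices converge uniformly, and the kernels (8) converge almost everywhere. ∎

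The next lemma produces uniformity. Its proof combines causality with the category argument known from the Vitali–Hahn–Saks theorem ([7], Ch. III).

LEMMA 4. *Let $u^0\in\operatorname{int}\mathcal C$ and $0\le\tau<1$. There are $N,\varepsilon,\delta>0$ such that every control in*

$$\mathcal B=\{u:\ u=u^0\text{ on }[0,\tau],\ \|u-u^0\|_\infty\le\varepsilon\}$$

*is $N$-tame on $[\tau,\tau+\delta]$.*

Proof. Take $\varepsilon$ with $\mathcal B\subset\mathcal C$, and give $\mathcal B$ the metric of $L_1^r$, in which it is complete. For integers $N>1/(1-\tau)$ let $\mathcal B_N$ consist of the controls in $\mathcal B$ which are $N$-tame on $[\tau,\tau+1/N]$. These sets are closed by Lemma 3 and cover $\mathcal B$ by Theorem 1. By the Baire theorem some $\mathcal B_N$ contains a ball of $\mathcal B$, with centre $u^1$ and radius $\eta$.

Choose $0<\delta\le1/N$ with $2\varepsilon\delta<\eta$. For $u\in\mathcal B$ let $\tilde u$ equal $u$ on $[0,\tau+\delta]$ and $u^1$ afterwards. Then $\tilde u\in\mathcal B$ and $\|\tilde u-u^1\|_1\le2\varepsilon\delta$, so $\tilde u\in\mathcal B_N$. Since $u$ and $\tilde u$ agree up to the time $\tau+\delta$, the control $u$ is $N$-tame on $[\tau,\tau+\delta]$. ∎

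LEMMA 5. *Suppose that all controls near $u^0$ which equal $u^0$ on $[0,\tau]$ are $N$-tame on $J=[\tau,\tau']$. Then $g$ reduces to its regular part at $u^0$ on $J$.*

Proof. We regard these controls as elements of $L_\infty^r(J)$ and restrict $G(u)$ to $J$. The pseudoinverse is uniformly continuous on bounded parts of $\{D:|D^+|\le N\}$. So near $u^0$

$$|Q[u]-Q[u^0]|\le1/2\quad\text{on }J. \tag{10}$$

Orthogonal projections at distance less than one have equal ranks, which gives a).

By Lemma 2 and the inverse function theorem,

$$\Theta(u)=\big(\Pi[u^0](G(u)-G(u^0)),\ P[u^0](u-u^0)\big)$$

maps a neighbourhood of $u^0$, in which (10) holds, diffeomorphically onto a ball about zero. Let $u$ lie in this neighbourhood, and let the first component of $\Theta(u)$ vanish. For $0\le s\le1$ put

$$u_s=\Theta^{-1}(s\Theta(u)),\qquad y=\frac d{ds}G(u_s)=G'(u_s)\frac{du_s}{ds}.$$

Then $y=Q[u^0]y$, so (10) gives $|y|\le2\,|Q[u_s]y|$. Apply (9) at the control $u_s$. Its first integral vanishes because $J$ is null, and we get

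$$|y(t)|\le C\int_\tau^t|y(t')|\,dt'.$$

By the Gronwall lemma $y=0$ for every $s$. Hence $G(u)=G(u^0)$ on $J$. ∎

Lemmas 4 and 5 together give the following result.

THEOREM 3. *If $u^0\in\operatorname{int}\mathcal C$, then for every $\tau\in[0,1)$ there is $\delta>0$ such that $g$ reduces to its regular part at $u^0$ on $[\tau,\tau+\delta]$.*

To reach the whole interval we need a uniqueness theorem for analytic systems near a measurable control. It uses the classical invariance argument for analytic vector fields (cf. [15]).

Let $F:R^m\times R^q\to R^m$ be real analytic. A *path with control $w$* is an absolutely continuous solution, on a compact interval, of

$$\dot z=\theta(t)F(z,w(t)),$$

where $w$ and the scalar function $\theta$ are bounded and measurable. A set is *invariant* if it contains every path that meets it.

LEMMA 6. *Let $\mathcal W\subset L_\infty^q(J)$ be open and non-empty. To each $w\in\mathcal W$ let there correspond a path $z^w$ on $J$ with control $w$ and with $\theta\ne0$ almost everywhere. Assume that $w\mapsto z^w$ is continuous from the $L_1$ metric to the uniform metric on bounded parts of $\mathcal W$.*

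*Let $E\subset J$ have positive measure, and let $Y:R^m\times R^q\to R$ be real analytic with*

$$Y(z^w(t),w(t))=0\quad\text{on }E,\ \text{for all }w\in\mathcal W. \tag{11}$$

*Then there is an invariant set $V$ which contains all the paths $z^w$ and is such that $Y=0$ on $V\times R^q$.*

Proof. Let $\mathcal I$ be the set of real analytic functions $\phi$ on $R^m$ such that $\phi(z^w)=0$ almost everywhere on $E$ for all $w\in\mathcal W$.

We first show that if an analytic function $Z$ satisfies (11), then $Z(\cdot,c)\in\mathcal I$ for every $c\in R^q$. Fix $w$, and let $t$ be an interior point of $J$ which is a density point of $E$ and a Lebesgue point of $w$. For small $c$ the controls $w+c\chi_{[t,t+s]}$ lie in $\mathcal W$. Average (11) for them over $E\cap[t,t+s]$ and let $s\to0$. This gives $Z(z^w(t),w(t)+c)=0$ for all small $c$. By analyticity $Z(z^w(t),\cdot)=0$, as required.

In particular $Y(\cdot,c)\in\mathcal I$. If $\phi\in\mathcal I$, the derivative of $\phi(z^w(t))$ vanishes almost everywhere on $E$. So $Z(z,w)=\phi'(z)F(z,w)$ satisfies (11), and

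$$\phi'F(\cdot,c)\in\mathcal I\quad\text{for all }\phi\in\mathcal I,\ c\in R^q. \tag{12}$$

Let $V$ be the set of common zeros of $\mathcal I$. It is closed, and $Y=0$ on $V\times R^q$. By continuity it contains $z^w(t)$ for every density point $t$ of $E$.

Suppose a solution of $\dot z=F(z,c)$ meets $V$, and let $\phi\in\mathcal I$. By (12) all derivatives of the analytic function $\phi(z(t))$ vanish at the meeting time. So the solution lies in $V$. Consequently $V$ contains every path which meets it and for which $\theta$ and $w$ are step functions.

For a general path meeting $V$, approximate $(\theta,w)$ in $L_1$ by uniformly bounded step functions, keeping the value of $z$ at the meeting time. The corresponding paths converge uniformly. Since $V$ is closed, it is invariant. It therefore contains the paths $z^w$. ∎

THEOREM 4. *Let the data be analytic, and suppose that $\mathcal C$ is not of the first category in $L_\infty^r$ (for instance, that it has an interior point). Then there is an integer $\rho\ge0$ such that*

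1° *$\operatorname{rank}g_u[u]\le\rho$ for all $u\in\mathcal D$,*

2° *$\operatorname{int}\mathcal C$ is non-empty and equals $\mathcal R=\{u\in\mathcal D:\operatorname{ess\,inf}\Delta_\rho(g_u[u])>0\}$,*

3° *for every $u\in\operatorname{int}\mathcal C$ the interval $[0,1]$ is null, and $g$ reduces to its regular part at $u$ on $[0,1]$.*

Proof. Let $\mathcal C_N$ consist of the controls for which $[0,1]$ can be divided into at most $N$ intervals of $N$-tameness. By Theorem 1 the union of these sets is $\mathcal C$. Each is closed in $\mathcal D$. To see this, pass to a subsequence with convergent division points and apply Lemma 3 on compact subintervals of the open limit intervals. Hence some $\mathcal C_N$, and so $\mathcal C$, has an interior point.

*The rank.* Let $u^0\in\operatorname{int}\mathcal C$. Let $\rho$ be the least value which $\operatorname{rank}g_u[u^0]$ takes on a set $E_0$ of positive measure. Take a density point $\tau\in(0,1)$ of $E_0$ and the interval $J=[\tau,\tau+\delta]$ of Theorem 3. By condition a) of Definition 5 we can apply Lemma 6 with

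$$z=(x,t),\qquad F=(f,1),\qquad Y=\Delta_{\rho+1}(g_u),\qquad E=E_0\cap J.$$

Here $\mathcal W$ is a small ball about $u^0|_J$, the paths start from $(x^{u^0}(\tau),\tau)$, and $\theta=1$.

The resulting invariant set meets the graph of $x^{u^0}$. So it contains the initial point $(0,0)$, and with it the graphs of all $x^u$, $u\in\mathcal D$. This proves 1°.

It follows that $\operatorname{rank}g_u[u^0]=\rho$ almost everywhere. Together with 1° this shows that $\rho$ does not depend on $u^0$. Since $g_u^+[u^0]$ is bounded, $u^0\in\mathcal R$. Thus $\operatorname{int}\mathcal C\subset\mathcal R$.

*The kernel.* Write $\Delta=\Delta_\rho(g_u)$ and $B=R_\rho(g_u)$, which are analytic functions of $(x,u,t)$. The set $\mathcal R$ is open. By 1° and (1), for $u\in\mathcal R$ we have $g_u^+=B/\Delta$, and this is bounded locally uniformly in $u$.

The denominator can be absorbed in the factor $\theta$. Put $z=(x,t,\xi)$, $w=(u,v)$ and

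$$F=\big(\Delta f,\ \ \Delta,\ \ (\Delta f_x-f_uBg_x)\xi+f_u(\Delta\,\mathrm{Id}-Bg_u)v\big),$$

$$Y=|(\Delta\,\mathrm{Id}-g_uB)\,g_x\xi|^2.$$

Both functions are analytic everywhere. For $u\in\mathcal R$ and $v\in L_\infty^r$ let

$$\xi(t)=\int_0^t\Phi(t,s)f_u(s)P(s)v(s)\,ds.$$

Then $(x^u(t),t,\xi(t))$ is a path with $\theta=1/\Delta$ starting from the origin. Along it

$$Y=\Delta^2\,\Big|\int_0^t\kappa[u](t,s)\,v(s)\,ds\Big|^2. \tag{13}$$

By Lemma 4 with $\tau=0$, expression (13) vanishes on a fixed interval $[0,\delta]$ for all $v$ and all $u$ in a small ball about $u^0$. On this ball $\Delta$ is bounded away from zero, so the paths have the continuity required in Lemma 6.

That lemma gives an invariant set which contains the origin and over which $Y$ vanishes. Hence (13) vanishes on $[0,1]$ for all $u\in\mathcal R$ and all $v$. So $[0,1]$ is null for every $u\in\mathcal R$.

By Theorem 1, $\mathcal R\subset\mathcal C$, which completes 2°. Lemma 5 with $J=[0,1]$ completes 3°. ∎

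DEFINITION 6. The *normal Lagrange rule* holds at $u\in\mathcal D$ if the following is true. Whenever a functional $\mathcal J$ is Fréchet differentiable at $u$ and has a local minimum there on $\{u':G(u')=G(u)\}$, there is $\omega\in(L_\infty^k)^*$ with $\mathcal J'(u)+\omega\circ G'(u)=0$.

THEOREM 5. *Let the data be analytic and let $\mathcal O\subset\mathcal D$ be open. The normal Lagrange rule holds at every $u\in\mathcal O$ if and only if $\mathcal O\subset\mathcal C$.*

The necessity of closedness is a general fact of a known kind (cf. [10]). The content of the theorem is its sufficiency.

Proof. Let $u\in\mathcal O\subset\mathcal C$. By Theorem 4 the level sets of $G$ and of $\Pi[u]G$ through $u$ coincide near $u$. By Lemma 2 the derivative $\Pi[u]G'(u)$ maps onto $\Pi[u]L_\infty^k$. By the Lusternik theorem $\mathcal J'(u)$ vanishes on its kernel. So $\mathcal J'(u)=-\omega'\circ\Pi[u]G'(u)$ for some functional $\omega'$, and we take $\omega=\omega'\circ\Pi[u]$.

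Conversely, let the rule hold at $u$, and let $\ell$ lie in the norm closure of the image of $G'(u)^*$. On the level set we have $G'(u)(u'-u)=o(\|u'-u\|)$, and therefore $\ell(u'-u)=o(\|u'-u\|)$. Put $\mathcal J=0$ on the level set and $\mathcal J(u')=\ell(u'-u)$ elsewhere. Then $\mathcal J'(u)=\ell$, and by the rule $\ell$ is in the image of $G'(u)^*$. That image is thus closed, and so is the image of $G'(u)$. Hence $u\in\mathcal C$. ∎

## 5. The local extremum principle

THEOREM 6 (*The local extremum principle*). *Let the data be analytic, let $(x^0,u^0)$ be optimal in problem (2)–(5), and let $A[u]$ have a closed image for all $u$ near $u^0$. Then there exist $\lambda_0\ge0$, $a\in R^d$, $\varphi\in L_\infty^n$, $\omega\in(L_\infty^k)^*$, $\zeta\in(L_\infty^r)^*$ and nonnegative $\gamma_i\in(L_\infty)^*$ such that, with all functions evaluated along $(x^0,u^0)$,*

1° $\lambda_0+|a|+\|\zeta\|+\sum_i\|\gamma_i\|>0$,

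2° *$\omega(Qy)=0$ for $y\in L_\infty^k$, $\ \gamma_i(h_i)=0$ for all $i$, and $\zeta(u-u^0)\le0$ for $u\in U$,*

3° *for all $(\bar x,\bar u)\in\bar W_{11}^n\times L_\infty^r$*

$$\int_0^1\Big(\lambda_0(f_x^0\bar x+f_u^0\bar u)+\varphi\cdot(f_x\bar x+f_u\bar u-\dot{\bar x})\Big)dt+a\cdot e'\bar x(1)$$

$$+\ \omega(g_x\bar x+g_u\bar u)+\sum_i\gamma_i(h_{ix}\bar x+h_{iu}\bar u)+\zeta(\bar u)=0. \tag{14}$$

*Suppose in addition that there are $b\in L_\infty^r$ and $\alpha>0$ with*

$$g_ub=0,\qquad h_i+h_{iu}b\le-\alpha,\qquad u^0(t)+b(t)+c\in M\ \text{ for }|c|\le\alpha. \tag{15}$$

*Then $\omega$ and $\gamma_i$ have bounded densities $\nu$ and $p_i\ge0$, with $p_ih_i=0$. The function $\varphi$ is Lipschitz, and for $H=\lambda_0f^0+\varphi\cdot f+\nu\cdot g+\sum_ip_ih_i$ we have*

$$\dot\varphi=-H_x^*,\qquad\varphi(1)=(e')^*a,\qquad H_u\,(m-u^0(t))\ge0\ \text{ for }m\in M. \tag{16}$$

*In this case $\lambda_0+|a|>0$. In particular, for a free end one can take $\lambda_0=1$.*

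If the constraints (5) are absent, then (15) holds with $b=0$.

Proof. By Theorem 4 the process remains optimal when (4) is replaced by $\Pi g=0$, where $\Pi=\Pi[u^0]$. Let $\hat A$ be the operator (7) of the new problem, with values in $\bar W_{11}^n\times\Pi L_\infty^k\times R^d$. By Lemma 2 its first two components form a surjective operator, so its image is closed. Functionals on $\Pi L_\infty^k$ will be extended by zero on $QL_\infty^k$.

If $\hat A$ is not surjective, a nonzero functional annihilating its image gives (14) with $\lambda_0=0$, $\gamma_i=0$ and $\zeta=0$. Surjectivity of the first two components forces $a\ne0$.

Let $\hat A$ be surjective. Consider the affine subspace of $R\times L_\infty^l\times L_\infty^r$ formed by the points

$$\big(I'(x^0,u^0)(\bar x,\bar u),\ \ h+h_x\bar x+h_u\bar u,\ \ u^0+\bar u\big),\qquad(\bar x,\bar u)\in\ker\hat A.$$

It does not meet the non-empty interior of the convex set

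$$\mathcal K=(-\infty,0]\times\{y\in L_\infty^l:y\le0\}\times U.$$

Indeed, otherwise the curve given by the Lusternik theorem would be admissible for small $s>0$ and would decrease $I$.

Separate the two sets by a nonzero functional $(\lambda_0,\gamma,\zeta)$. It is constant on the affine subspace and attains its maximum over $\mathcal K$ at the common point $(0,h,u^0)$. This gives the signs of $\lambda_0$ and $\gamma_i$, condition 1° and the last two relations in 2°. The terms of (14) containing $\lambda_0,\gamma_i,\zeta$ add up to a functional that vanishes on $\ker\hat A$. It lies in the image of $\hat A^*$, which gives $\varphi,\omega,a$ and (14).

Now assume (15), and let $E$ be measurable. From $h_i\le\chi_Eh_i\le0$ we get $\gamma_i(\chi_Eh_i)=0$, and so

$$\gamma_i(\chi_Eh_{iu}b)\le-\alpha\gamma_i(\chi_E).$$

For $\|v\|_\infty\le1$ the control $u^0+\chi_E(b+\alpha v)$ lies in $U$, so $\zeta(\chi_Eb)\le-\alpha\zeta(\chi_Ev)$. Putting $(\bar x,\bar u)=(0,\chi_Eb)$ in (14), we obtain

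$$\sum_i\gamma_i(\chi_E)+\sup_{\|v\|_\infty\le1}\zeta(\chi_Ev)\le C\int_E(\lambda_0+|\varphi|)\,dt.$$

Hence $\gamma_i$ and $\zeta$ have densities bounded pointwise by $C(\lambda_0+|\varphi|)$. Putting $(\bar x,\bar u)=(0,g_u^+y)$ in (14) and using $\omega(y)=\omega(\Pi y)$, we get the same for $\omega$, with another constant.

The relations $p_ih_i=0$ and (16) now follow from 2°, (14) and the Du Bois-Reymond lemma. Moreover $|\dot\varphi|\le C'(\lambda_0+|\varphi|)$. If $\lambda_0=0$ and $a=0$, then $\varphi(1)=0$ and so $\varphi=0$. All the densities then vanish, contrary to 1°. ∎

EXAMPLE 1. Let $\dot x=u$ in $R^3$, and let

$$g=\big(|x+c|^2-1,\ (x+c)\cdot u\big),\qquad |c|=1.$$

The first component of $G(u)$ is twice the primitive of the second. Near any process satisfying (4), the image of $G'(u)$ is therefore the closed set $\{(2\int_0^{\cdot}y\,ds,\ y):y\in L_\infty\}$, and Theorem 6 applies.

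Here $Qg_x\ne0$. So the full rank condition, the bounded slope condition of [4] and the weak basic constraint qualification of [12] all fail. For a fixed end, $e$ should consist of two local coordinates on the sphere, since a redundant endpoint equation produces an abnormal multiplier. This is why a general $e$ is allowed in (3).

EXAMPLE 2. Closedness at the optimal process alone is not enough for Theorem 6. Let $n=r=k=1$, $f=0$, $f^0=u$ and $g=u^2$, with no other constraints. The only admissible control is $u^0=0$. It belongs to $\mathcal C$ because $G'(0)=0$. Condition 1° requires $\lambda_0>0$, while (14) gives $\lambda_0=0$.

EXAMPLE 3. For data of class $C^\infty$, Theorems 4–6 fail, and $\delta$ in Theorem 3 cannot be chosen independently of $\tau$.

Take disjoint open intervals $J_1<J_1'<J_2<J_2'<\dots$ accumulating at $1$. Let $b\ge0$ be smooth and positive exactly on the intervals $J_j$, with $\int_{J_j}b\,dt\le1/j$. Let $c_j$ be smooth and nonzero exactly on $J_j'$. Let $\beta$ be smooth, with compact support and equal to $1$ on $[-1,1]$. Consider, with no other constraints,

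$$f^0=b(t)u,\qquad f=b(t)u^2,\qquad g=x\sum_jc_j(t)\beta(jx),$$

where the $c_j$ are so small that $g$ is of class $C^\infty$.

If $bu=0$, then $G'(u)=0$. Otherwise $x^u$ is bounded away from zero near $t=1$, so $g_x[u]$ vanishes outside finitely many intervals $J_j'$. On each of them $\bar x$ is constant, so $G'(u)$ has finite rank. Thus $\mathcal C=L_\infty$.

At $u^0=0$ we have $\Pi=0$, and a small nonzero control supported in $J_j$ violates (4) on $J_j'$. So $g$ does not reduce to its regular part on any interval containing $J_j\cup J_j'$. By induction on $j$, every admissible control with $\|u\|_\infty\le1$ satisfies $bu=0$. Hence $u^0=0$ is optimal, but (14) forces $\lambda_0=0$.

REMARK 2. Theorem 6 is a local principle, like that of [11], and no Weierstrass condition is asserted. Without (15) we keep the whole Euler equation (14). The singular parts of the multipliers cannot in general be omitted from the adjoint equation, because (5) includes pure state constraints, for which $\varphi$ may jump.
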